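# EXACT PROJECTION ONTO QUADRATIC MANIFOLDS VIA REPEATED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

In quadratic manifold fitting, a point is pulled back to the fitted surface by splitting the quartic distance into a symmetric function of two variables and solving linear least squares problems in turn. We ask for which points this procedure returns the projection. In every dimension and codimension, it converges linearly to the nearest point throughout the reach of the surface. The radius is sharp for every curved surface, and the rate is sharp in the worst case up to an absolute constant. For hypersurfaces we determine the outcome for almost every point of space. The procedure finds the nearest point on one side of an explicit paraboloid and approaches a cycle of period two on the other. The second region disappears exactly when the two extreme principal curvatures at the vertex are opposite. In codimension two, convergence to a wrong point can occur on open sets arbitrarily close to the reach.

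*MSC2020 subject classifications:* Primary 62R30; secondary 90C26, 65K10.

*Keywords and phrases:* Manifold projection, quadratic approximation, reach, alternating least squares.

## 1. Introduction

Denoising data that lie near a low-dimensional manifold takes two steps: fit a local model, and project the observations onto it. A quadratic model is accurate on a larger region than a tangent plane, but its projection is a nonconvex quartic problem.

The manuscript *Manifold fitting and projection via quadratic approximation* (Anonymous, n.d.; MFQA below) proposes a way to solve this problem with no step size or tuning parameter. The two copies of the coordinate in the quadratic term are treated as separate variables and updated alternately. Nothing in the objective forces the two copies to agree. Even if they agree in the limit, the common value may be only a local minimizer. This leads to our question: *for which points does the procedure compute the projection?*

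### 1.1. Projection Model

After a rigid motion, the fitted manifold is
$$\mathcal M_{\mathcal A}=\{(\tau,\mathcal A(\tau,\tau)):\tau\in\mathbb R^d\}\subset\mathbb R^d\times\mathbb R^{D-d},$$
where $\mathcal A\neq0$ is symmetric and bilinear. We work with $B=2\mathcal A$, the second fundamental form at the vertex, and put
$$\kappa=\max_{\|x\|=1}\|B(x,x)\|,\qquad R=1/\kappa .$$
We will see that $R$ is the *reach* of $\mathcal M_{\mathcal A}$ in the sense of Federer (1959): the largest radius within which every point has a unique nearest point.

For a target $z=(s,c)$, define the residual $\rho(x,y)=c-\frac12B(x,y)$. The squared distance and the auxiliary function are
$$f(x)=\|x-s\|^2+\|\rho(x,x)\|^2,\qquad g(x,y)=\tfrac12\|x-s\|^2+\tfrac12\|y-s\|^2+\|\rho(x,y)\|^2 .$$
The iteration of MFQA, with its prescribed starting point, is
$$\tau_0=s,\qquad \tau_{n+1}=\phi(\tau_n):=\arg\min_y g(\tau_n,y).\tag{1}$$

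### 1.2. Main Results

Theorem 4.1 shows that (1) converges to the minimizer of $f$ whenever $\operatorname{dist}(z,\mathcal M_{\mathcal A})<R$, with an explicit rate that does not involve $d$ or $D$. The target may be arbitrarily far from the vertex. Theorem 4.2 shows that the radius and the rate are sharp.

Theorem 5.1 treats hypersurfaces with no restriction on the distance. Here $B$ is a symmetric matrix, and we orient the normal so that $\kappa$ is an eigenvalue. If $-\kappa$ is also an eigenvalue, (1) finds the nearest point whenever it is unique. Otherwise, up to a null set of targets, (1) finds it if and only if
$$c\ \ge\ -R+\tfrac12\,s^TB(I+RB)^{-2}s .$$
Section 6 removes the failure region by an explicit coupling term. Section 7 shows that a new kind of failure appears in codimension two.

## 2. Related work

### 2.1. Projection by the Auxiliary Function

MFQA (Theorems 5.3 and 5.4) states a contraction condition involving $\sup_n\|\tau_n\|$ and shows that a limit of (1) is stationary for $f$. The contraction condition needs a correction, as explained after Theorem 4.2.

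Zhai, Chen and Sun (2024) use the same splitting for general quadratic parameterizations. Their Theorem 2 gives convergence to a stationary point if the iterates eventually stay in a ball on which a smallness condition makes $g$ strongly convex. For a given surface, this condition confines $z$ to a bounded neighborhood of the vertex. They also give a numerical example in which the two variables have different limits. Zhai and Li (2025) study gradient, Newton and surrogate methods for the quartic $f$. Zhai and Li (2026) study convexity of the projection problem under other losses.

### 2.2. Projection by Other Methods

Semidefinite relaxation solves nearest point problems near quadratic varieties (Cifuentes, Harris and Sturmfels, 2020; Cifuentes et al., 2022). Lemma 3.1 is a two-variable form of the Lagrangian identity behind those results. For one quadratic constraint, the global solution is described by a scalar secular equation (Moré, 1993), which we rederive in Section 5.1. Thus the tractability of these projections is known. Our subject is the behavior of (1).

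We borrow three further ideas.

- Preservation of signs in an eigenbasis is used for first-order methods on trust-region and cubic-regularized problems by Beck and Vaisbourd (2018) and Carmon and Duchi (2020).
- Inequality (9) below is weak quasi-convexity in the sense of Hardt, Ma and Recht (2018).
- A penalty that forces split variables to agree is used for symmetric factorization by Zhu et al. (2018).

### 2.3. Difference

Our results differ from the earlier analyses of (1) that we know in three respects.

1. The hypotheses concern only the position of the target. Nothing is assumed about the iterates or the convexity of $g$.
2. The conclusion is convergence to the global minimizer, on an unbounded tube of optimal radius.
3. For hypersurfaces, the condition is necessary and sufficient up to a null set.

We treat the fitted tensor as given. We do not cover parameterizations whose quadratic part has a tangential component.

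## 3. Preliminary: The Auxiliary Function

### 3.1. Tensor Notation

Vector norms are Euclidean and matrix norms are operator norms. Let $B_x$ be the matrix of $y\mapsto B(x,y)$. For $\nu\in\mathbb R^{D-d}$, let $S(\nu)$ be the symmetric matrix with $x^TS(\nu)y=\langle\nu,B(x,y)\rangle$. Then
$$B_x^T\nu=S(\nu)x,\qquad \max_{\|\nu\|=1}\|S(\nu)\|=\kappa,\qquad \|B_x\|\le\kappa\|x\|.$$
Replacing $(z,\tau,B)$ by $(\kappa z,\kappa\tau,B/\kappa)$ preserves (1) and $B_s$. We may therefore take $\kappa=1$ in proofs.

### 3.2. Differentiation and Descent

We have $\nabla_yg(x,y)=y-s-S(\rho(x,y))x$, and the Hessian in $y$ is $I+\frac12B_x^TB_x$. Writing $\rho_n=\rho(\tau_n,\tau_{n+1})$, we obtain
$$\phi(x)=(I+\tfrac12B_x^TB_x)^{-1}(s+B_x^Tc),\qquad \tau_{n+1}=s+S(\rho_n)\tau_n.\tag{2}$$
A point $p$ is fixed by $\phi$ exactly when $\nabla f(p)=0$, or equivalently $\nabla g(p,p)=0$. At such a point, with $r=\rho(p,p)$, differentiating the second identity in (2) gives
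$$D\phi(p)=(I+K)^{-1}(S(r)-K),\qquad K=\tfrac12B_p^TB_p.\tag{3}$$

Since $\phi(0)=s$, we may set $\tau_{-1}=0$. Put $G_n=g(\tau_n,\tau_{n+1})$ for $n\ge-1$. Symmetry of $g$ and strong convexity in each variable give
$$G_{n-1}-G_n\ge\tfrac12\|\tau_{n+1}-\tau_{n-1}\|^2\qquad(n\ge0).\tag{4}$$
Hence the iterates are bounded and $\tau_{n+2}-\tau_n\to0$. Every accumulation point $(x,y)$ of $(\tau_n,\tau_{n+1})$ satisfies $y=\phi(x)$ and $x=\phi(y)$, so it is stationary for $g$.

**LEMMA 3.1.** *Let $w=(x,y)$ and $w'=(x+u,y+v)$ have residuals $\rho$ and $\rho'$. Then*
$$g(w')=g(w)+\langle\nabla g(w),w'-w\rangle+\tfrac12\|u\|^2+\tfrac12\|v\|^2-u^TS(\rho)v+\|\rho'-\rho\|^2 .$$

PROOF. Expand the first two squares in $g$. For the third, use
$$\|\rho'\|^2=\|\rho\|^2+2\langle\rho,\rho'-\rho\rangle+\|\rho'-\rho\|^2$$
and $2(\rho'-\rho)=-B(u,y)-B(x,v)-B(u,v)$. □

REMARK. At a stationary pair $(p,p)$, taking $v=u$ shows that $I-S(r)\succeq0$ certifies $p$ as a global minimizer of $f$. Taking $v=-u$ shows that separating the two variables costs $u^T(I+S(r))u$ to second order. The opposite signs explain why (1) can fail on the outer side of a convex paraboloid, where the projection itself is well behaved.

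## 4. Projection within the Reach

In this section the dimension and codimension are arbitrary. We first note that $\phi$ need not be a global contraction, even for a target on the manifold.

EXAMPLE 1. For the parabola $(\tau,\tau^2/2)$, we have $\phi(x)=(s+cx)/(1+x^2/2)$. The target $(3,9/2)$ lies on the curve. Yet $\phi(-2)=-2$ and $\phi'(-2)=1/6$, so there is a wrong attracting fixed point.

### 4.1. Convergence

**THEOREM 4.1.** *Suppose $\delta:=\operatorname{dist}(z,\mathcal M_{\mathcal A})/R<1$. Then $f$ has a unique minimizer $p$, and $(p,p)$ is the unique minimizer of $g$. With*
$$\theta=\frac{1-\delta}{64\,(7+\|B_s\|^2)},$$
*the iteration (1) satisfies, for all $n\ge0$,*
$$G_{n+1}-f(p)\le(1-\theta)\,(G_n-f(p)),\tag{5}$$
$$\|\tau_n-p\|^2\le\frac{4\delta^2R^2}{1-\delta}\,(1-\theta)^n.\tag{6}$$

PROOF. Take $\kappa=1$. Let $p$ be a minimizer of the coercive function $f$, and put
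$$r=\rho(p,p),\qquad a=\|s-p\|,\qquad b=\|r\|,\qquad \eta=1-b.$$
Since $a^2+b^2=\delta^2<1$, we have $\eta\ge1-\delta$ and $a^2\le 1-b^2\le2\eta$.

Let $w^*=(p,p)$. For $w=(x,y)=(p+u,p+v)$ with residual $\rho$, write
$$t=\tfrac12(\|u\|^2+\|v\|^2),\qquad \omega=\|\rho-r\|,\qquad E=g(w)-f(p).$$
Lemma 3.1 at $w^*$ gives
$$E=t-u^TS(r)v+\omega^2\ \ge\ \eta t+\omega^2.\tag{7}$$
This proves both uniqueness statements.

*Step 1: the first update.* The value $f(s)$ can be arbitrarily large on the tube. We therefore compare $\tau_1$ with the reflection $2p-s$ of $s$ through $p$. For $u=s-p$ we have $B(p+u,p-u)=B(p,p)-B(u,u)$, so the slope of the surface cancels. Thus
$$G_0\le g(s,2p-s)=2a^2+\|r+\tfrac12B(u,u)\|^2\le2a^2+(b+a^2/2)^2 .$$
Because $b+a^2/2\le1$, it follows that
$$G_n\le1+2a^2\quad(n\ge0),\qquad G_0-f(p)\le a^2(1+b+a^2/4)\le2a^2.\tag{8}$$

*Step 2: the sublevel set.* We claim that
$$\Gamma:=\langle\nabla g(w),w-w^*\rangle\ge E/4\qquad\text{whenever } g(w)\le1+2a^2.\tag{9}$$
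Lemma 3.1 at $w$, followed by the identity in (7), gives
$$\Gamma=E+t-u^TS(\rho)v+\omega^2=2E-u^TS(\rho-r)v.\tag{10}$$

Case i: $\|\rho\|\le1$. Then $u^TS(\rho)v\le t$, and the first expression in (10) gives $\Gamma\ge E$.

Case ii: $\|\rho\|>1$. The bound on $g(w)$ forces $\frac12\|x-s\|^2+\frac12\|y-s\|^2\le2a^2$. By the triangle inequality, $\sqrt t\le(\sqrt2+1)a$. Hence $t\le6a^2\le12\eta$, and
$$|u^TS(\rho-r)v|\le\omega t\le\omega\sqrt{12\eta t}\le\sqrt3\,(\omega^2+\eta t)\le\sqrt3\,E .$$
The second expression in (10) gives $\Gamma\ge(2-\sqrt3)E\ge E/4$. This proves (9).

*Step 3: the rate.* By (7), $\|w-w^*\|^2\le2E/\eta$. Combining this with (9) and the Cauchy–Schwarz inequality gives
$$\|\nabla g(w)\|^2\ge\eta E/32$$
on the sublevel set.

Take $w=(\tau_n,\tau_{n+1})$, where $\nabla_yg(w)=0$. By (8), $\|\tau_{n+1}-s\|^2\le6$. The Hessian $H$ of $g(\cdot,\tau_{n+1})$ therefore satisfies
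$$\|H\|\le1+\tfrac12(\|B_s\|+\sqrt6)^2\le7+\|B_s\|^2 .$$
The minimum of this quadratic function is $G_{n+1}$. Consequently,
$$G_n-G_{n+1}=\tfrac12\nabla_xg(w)^TH^{-1}\nabla_xg(w)\ge\theta\,(G_n-f(p)).$$
This is (5). Finally, $\|\tau_n-p\|^2\le2(G_n-f(p))/\eta$, so (5) and (8) give (6). □

### 4.2. Sharpness

Call $B$ *unbalanced* if, for some unit vector $\nu$, the matrix $S(\nu)$ has $\kappa$ but not $-\kappa$ as an eigenvalue. Otherwise call it *balanced*.

**THEOREM 4.2.**

*(a) For every $B\ne0$, the reach of $\mathcal M_{\mathcal A}$ is $R$. For every $\beta>R$, there is a target at distance less than $\beta$ for which (1) does not converge to a minimizer of $f$.*

*(b) If $B$ is unbalanced, with $\nu$ as above, then $\liminf_n\|\tau_{n+1}-\tau_n\|>0$ on an open set of targets whose closure contains $(0,-R\nu)$.*

*(c) Let $b\in(0,1)$ and $P\ge0$. There are examples in $\mathbb R^4$ along which $\delta\to b$, $\|B_s\|\to P$ and*
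$$\frac{G_1-f(p)}{G_0-f(p)}\to\Big(1-\frac{1-b}{1+P^2/2}\Big)^2 .$$
*Thus $\theta$ in (5) is optimal up to an absolute factor.*

PROOF. Choose unit vectors $\nu$ and $e$ with $S(\nu)e=\kappa e$.

(a) For $z=(0,\beta\nu)$, the function $f$ is even and
$$f(te)=\beta^2+(1-\beta\kappa)t^2+O(t^4).$$
So $\min f<\beta^2$, the origin is not a minimizer, and minimizers come in pairs. On the other hand, $\tau_n=0$ for all $n$. Together with Theorem 4.1, this proves (a).

(b) Take $\nu$ from the definition of unbalanced. For $\beta>R$ close to $R$, we have $I+\beta S(\nu)\succ0$. Let $z=(\alpha e,-\beta\nu)$ with $\alpha\ne0$. Dropping the quartic term of $f$ gives
$$\min f\ge\beta^2+\min_x\{\|x-\alpha e\|^2+\beta x^TS(\nu)x\}=\beta^2+\frac{\beta\kappa}{1+\beta\kappa}\alpha^2>\beta^2+\frac{\alpha^2}2=G_{-1}.$$
The inequality $G_{-1}<\min f$ is an open condition on $z$. Under it, every accumulation pair has $g(x,y)<\min f$, and hence $x\ne y$. Now let $\alpha\to0$ and $\beta\downarrow R$.

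(c) Let $B(x,y)=(x_2y_2,\ (x_1y_2+x_2y_1)/\sqrt2)$, for which $\kappa=1$. Put
$$p=(\sqrt2P,\alpha),\qquad r=(-b,0),\qquad s=p-S(r)p,\qquad c=r+\tfrac12B(p,p).$$
By Lemma 3.1, $p$ minimizes $f$. Also $\tau_0-p=(0,b\alpha)$. As $\alpha\to0$, we have $\delta\to b$ and $\|B_s\|\to P$, and (3) tends to $\operatorname{diag}(0,q)$ with
$$q=-\frac{b+P^2/2}{1+P^2/2}.$$
Hence $(\tau_n-p)/(b\alpha)\to(0,q^n)$ for each fixed $n\ge0$. By (7), $(G_n-f(p))/(b\alpha)^2\to Cq^{2n}$, where $C>0$ does not depend on $n$. □

REMARK. For the parabola of Example 1 and $z=(0.1,-1.1)$, the proof of (b) shows that (1) does not converge. Here $\phi$ maps $[-1,1]$ into itself, so the constant $L$ in Theorem 5.3 of MFQA is at most $0.6$. That theorem therefore fails as stated. The last display of its proof omits the first of the two terms estimated there.

### 4.3. Noisy Observations

**COROLLARY 4.3.** *Let $z\sim\mathcal N(z_0,\sigma^2I_D)$, where $\operatorname{dist}(z_0,\mathcal M_{\mathcal A})\le\epsilon<R$. Let $\pi_\sigma$ be the probability that (1) does not converge to a minimizer of $f$. Then, whatever the ambient dimension,*
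$$\pi_\sigma\le\mathbb P\{\chi^2_{d(d+3)/2}\ge(R-\epsilon)^2/\sigma^2\}.$$
*If $B$ is unbalanced and $z_0=0$, then $\sigma^2\log\pi_\sigma\to-R^2/2$ as $\sigma\to0$.*

PROOF. Let $W$ be the span of the values of $B$. Replacing $c$ by its projection onto $W$ changes $f$ and $g$ by a constant. The space $\mathbb R^d\times W$ contains $\mathcal M_{\mathcal A}$ and has dimension at most $d(d+3)/2$. Applying Theorem 4.1 in this space gives the upper bound.

If $z_0=0$, every open set $O$ satisfies $\liminf_{\sigma\to0}\sigma^2\log\mathbb P(z\in O)\ge-\frac12\inf_{w\in O}\|w\|^2$. Applying this to the set in Theorem 4.2(b) gives the matching lower bound. □

## 5. Projection onto a Hypersurface

In this section $D=d+1$. We identify $B$ with a symmetric matrix, so that $S(\rho)=\rho B$, and orient the normal so that $\lambda_{\max}(B)=\kappa$. Then $B$ is balanced exactly when $\lambda_{\min}(B)=-\kappa$. In the unbalanced case, put
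$$Q(s)=-R+\tfrac12\,s^TB(I+RB)^{-2}s .$$

**THEOREM 5.1.** *Suppose $f$ has a unique minimizer $p$, as it does for almost every $z$.*

*(a) Either $\tau_n\to p$, or $\tau_{2n}\to x$ and $\tau_{2n+1}\to y$ with $x,y,p$ distinct.*

*(b) If $B$ is balanced, then $\tau_n\to p$.*

*(c) If $B$ is unbalanced and $c\ge Q(s)$, then $\tau_n\to p$.*

*(d) If $B$ is unbalanced, the second alternative in (a) holds for almost every $z$ with $c<Q(s)$.*

REMARK. For a surface in $\mathbb R^3$, the iteration is therefore correct for almost every target if and only if the mean curvature at the vertex is zero.

### 5.1. The Nearest Point

Write $s=\sum_is_ie_i$, where $s_i>0$ and the $e_i$ are unit eigenvectors of $B$ with distinct eigenvalues $\lambda_i$. Let $V$ be their span. By (2), all iterates lie in $V$. In Sections 5 and 6, coordinates refer to this basis.

On the interval $J=\{\rho:1-\rho\lambda_i>0\text{ for all }i\}$, define
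$$m(\rho)=\sum_i\frac{s_ie_i}{1-\rho\lambda_i},\qquad \psi(\rho)=\rho+\tfrac12m(\rho)^TBm(\rho).$$
We have $\psi'(\rho)=1+\sum_i\lambda_i^2s_i^2(1-\rho\lambda_i)^{-3}>0$. Moreover, $\psi$ tends to $-\infty$ and $+\infty$ at the two ends of $J$. Let $r$ be the unique solution of $\psi(r)=c$.

The point $m(r)$ is stationary with residual $r$, so Lemma 3.1 gives
$$f(m(r)+u)-f(m(r))=u^T(I-rB)u+\big(u^TBm(r)+\tfrac12u^TBu\big)^2.\tag{11}$$
Thus $m(r)$ is the unique minimizer on $V$. If $s$ has a nonzero component in every eigenspace, then $I-rB\succ0$, and $m(r)$ is the unique minimizer on $\mathbb R^d$. This covers almost every $z$.

In general, orthogonal reflection in $V$ preserves $f$. A unique minimizer $p$ must therefore lie in $V$, so $p=m(r)$. For $u\in V^\perp$, the last term of (11) is of order $\|u\|^4$. Since $V$ and $V^\perp$ are invariant under $B$, we conclude that
$$p=m(r),\qquad I-rB\succeq0\ \text{ on }\mathbb R^d.\tag{12}$$

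### 5.2. Sign of the Residual

Let $\gamma=c-\frac12s^TBs=\psi(r)-\psi(0)$. It has the same sign as $r$. If $\gamma=0$, then $\tau_n=s=p$ for all $n\ge0$. For the rest of this section, assume $\gamma\ne0$.

**LEMMA 5.2.** *For all $n\ge0$, we have $\gamma\rho_n>0$. Moreover, $\tau_{n,i}\ge s_i$ whenever $\gamma\lambda_i>0$.*

PROOF. From $\tau_1=s+\rho_0Bs$ we get $\rho_0=\gamma/(1+\frac12\|Bs\|^2)\ne0$. Suppose that $\rho_n=0$. Then $\tau_{n+1}=s$ by (2), and so
$$g(s,\tau_n)=G_n\le G_0=\min_yg(s,y).$$
Strict convexity gives $\tau_n=\tau_1$. But then $\rho_n=\rho(\tau_1,s)=\rho_0\neq0$, a contradiction.

Thus the continuous function $z\mapsto\rho_n$ has no zero on either of the connected sets $\{\gamma>0\}$ and $\{\gamma<0\}$. At $s=0$ it equals $\gamma$. This proves the first claim. The second follows by induction from $\tau_{n+1,i}=s_i+\rho_n\lambda_i\tau_{n,i}$. □

### 5.3. Limit Behavior

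Call a stationary pair $(x,y)\in V\times V$ with residual $\rho$ *admissible* if $\gamma\rho\ge0$ and $x_i,y_i\ge s_i$ whenever $\gamma\lambda_i>0$. By Lemma 5.2, every accumulation pair of (1) is admissible.

**LEMMA 5.3.** *An admissible pair other than $(p,p)$ has the form $(m(\rho)+h,\ m(\rho)-h)$, where, for some $j$,*
$$\rho=-1/\lambda_j\ \text{ lies strictly between $0$ and $r$},\qquad h=\pm\sqrt{2\rho\,(c-\psi(\rho))}\;e_j\ne0.\tag{13}$$
*Every such pair satisfies $g(x,y)<f(p)$.*

PROOF. Put $m=(x+y)/2$ and $h=(x-y)/2$. Adding and subtracting the stationarity equations gives
$$(I-\rho B)m=s,\qquad (I+\rho B)h=0.$$
If $\gamma\lambda_i>0$, then $m_i>0$ forces $1-\rho\lambda_i>0$. For the other indices, $\rho\lambda_i\le0$. Hence $\rho\in J$ and $m=m(\rho)$.

The definition of the residual now gives $c-\psi(\rho)=-\frac12h^TBh$. If $h=0$, then $\rho=r$ and the pair is $(p,p)$. Otherwise $\rho=-1/\lambda_j$ for some $j$, the vector $h$ is parallel to $e_j$, and
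$$2\rho\,(\psi(r)-\psi(\rho))=\|h\|^2>0.$$
Since $\psi$ is increasing, $\rho(r-\rho)>0$. This proves (13).

Finally, Lemma 3.1 at $(x,y)$ and the equation $(I+\rho B)h=0$ give
$$f(p)-g(x,y)=(p-m)^T(I-\rho B)(p-m)+(r-\rho)^2 .$$
This is positive because $p-m\in V$, $\rho\in J$ and $\rho\ne r$. □

PROOF OF THEOREM 5.1. The sequence $(\tau_{2n},\tau_{2n+1})$ is bounded, and its successive differences tend to zero. By Lemma 5.3, it has finitely many accumulation points. It therefore converges. If the limit $(x,y)$ is not $(p,p)$, then $x\ne y$. Neither point equals $p$, because $\phi$ exchanges them and fixes $p$. This proves (a).

By (13), a cycle requires $|r|>1/|\lambda_j|\ge R$. If $B$ is balanced, (12) gives $|r|\le R$, which proves (b).

If $B$ is unbalanced, (12) still gives $r\le R$. Also $-R\in J$ and $\psi(-R)=Q(s)$. Thus $c\ge Q(s)$ is equivalent to $r\ge-R$, which proves (c).

Part (d) is proved in Appendix A. □

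EXAMPLE 2. For the parabola of Example 1, $Q(s)=s^2/8-1$. For almost every target below this second parabola, the iterates approach the cycle
$$s/2\pm\sqrt{s^2/4-2-2c}.$$
All these targets lie outside the convex epigraph of the curve and have a unique projection.

## 6. Algorithm: Projection with a Coupling Term

For hypersurfaces, one explicit coupling weight removes all the cycles.

B1. Compute $\gamma=c-\frac12s^TBs$, choose any $\mu\ge\kappa|\gamma|$, and set $\tau_0=s$.

B2. Let $\tau_{n+1}$ minimize $g_\mu(\tau_n,\cdot)$, where $g_\mu(x,y)=g(x,y)+\frac\mu2\|x-y\|^2$. That is,
$$\tau_{n+1}=\big((1+\mu)I+\tfrac12B\tau_n\tau_n^TB\big)^{-1}(s+\mu\tau_n+cB\tau_n).$$

**THEOREM 6.1.** *If $D=d+1$ and $f$ has a unique minimizer $p$, then B1–B2 converges to $p$.*

PROOF. Since $g_\mu$ is symmetric, the descent argument of Section 3.2 applies, starting from the pair $(s,s)$. The iterates are bounded, accumulation pairs are stationary for $g_\mu$, and $\rho_n^2\le g_\mu(s,s)=\gamma^2$. The normal equation is
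$$(1+\mu)\tau_{n+1}=s+(\mu I+\rho_nB)\tau_n,$$
and $\mu I+\rho_nB\succeq0$. So the iterates remain in $V$ and have positive coordinates.

At an accumulation pair, subtracting the stationarity equations gives $((1+2\mu)I+\rho B)(x-y)=0$. Hence $x=y$. Then $(1-\rho\lambda_i)x_i=s_i>0$ with $x_i\ge0$, so $\rho\in J$, $x=m(\rho)$ and $\psi(\rho)=c$. By (12), $x=p$. □

## 7. Higher-codimension obstruction

By Theorem 5.1(a), on a hypersurface a convergent run of (1) is correct whenever the projection is unique. This fails in codimension two, at distances arbitrarily close to the reach.

**THEOREM 7.1.** *For every $\epsilon>0$, there are a quadratic surface in $\mathbb R^4$ and a nonempty open set of targets at distance less than $(1+\epsilon)^2R$ for which (1) converges to a point that does not minimize $f$.*

PROOF. Put $\beta=1+\epsilon$. For $\lambda\in(1/\beta,1)$, let
$$B(x,y)=\big(x_1y_1+\lambda x_2y_2,\ \epsilon(x_1y_2+x_2y_1)\big),\qquad z_\alpha=((0,\alpha),(\beta,0)).$$
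Then $\kappa\le\sqrt{1+\epsilon^2}$, so $\beta\le(1+\epsilon)^2R$.

Define $q>0$ by $\lambda q^2/2=\beta-1/\lambda$. For the target $z_0$, the point $(0,q)$ is fixed by $\phi$ and has residual $(1/\lambda,0)$. By (3), the Jacobian there is
$$\operatorname{diag}\Big(\frac{1/\lambda-\epsilon^2q^2/2}{1+\epsilon^2q^2/2},\ \frac{1-\lambda^2q^2/2}{1+\lambda^2q^2/2}\Big).$$
Since $q^2\to2\epsilon$ as $\lambda\uparrow1$, we can fix $\lambda$ with $1/\lambda-1<\epsilon^2q^2$. The Jacobian then has norm less than one. However,
$$\beta^2>f(0,q)=\beta^2-(\beta-1/\lambda)^2>\beta^2-\epsilon^2=f(\sqrt{2\epsilon},0).$$
By continuity, there are a closed ball $U$ centered at $(0,q)$ and an open neighborhood $Z$ of $z_0$ with the following property. For every target in $Z$, the map $\phi$ is a contraction of $U$ into itself, and $\min f<\min_Uf<\beta^2$.

For $z_\alpha$ with small $\alpha>0$, formula (2) shows that the iterates stay on the second axis. There they coincide with the iterates for the parabola $\lambda t^2/2$ and the target $(\alpha,\beta)$. By Theorem 5.1(c), they converge to the positive minimizer $q_\alpha$ of this one-dimensional problem. Its minimizers at $\alpha=0$ are $\pm q$, so $q_\alpha\to q$ as $\alpha\downarrow0$.

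Fix $\alpha$ so small that $z_\alpha\in Z$ and $(0,q_\alpha)$ is interior to $U$. Some iterate then lies in the interior of $U$. By continuity, the same holds for all targets near $z_\alpha$. For each of them, (1) converges to a point of $U$. □

## APPENDIX A

### A.1. Proof of Theorem 5.1(d)

The starting point of (1) is determined by the target, so results on avoiding saddle points from a random start do not apply. We show instead that the convergent targets form a proper analytic subset.

Take $\kappa=1$ and $B$ diagonal. Coordinate hyperplanes are null, and sign changes of coordinates commute with $B$. It therefore suffices to consider $s\in O=(0,\infty)^d$.

For these $s$, the interval $J=\{\rho:I-\rho B\succ0\}$ is fixed, and the vectors $e_i$ of Section 5.1 depend continuously on $s$. The formulas
$$p=(I-rB)^{-1}s,\qquad c=r+\tfrac12p^TBp\tag{14}$$
define a diffeomorphism $(s,r)\mapsto(s,c)$ from $O\times J$ onto $O\times\mathbb R$. It maps $\{r<-1\}$ onto $\{c<Q(s)\}$.

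Fix $r\in J$ with $r<-1$ and $I+rB$ invertible. The last condition excludes only finitely many values. Regard $p$, $c$, $\tau_n$ and $E_n=G_n-f(p)$ as analytic functions of $s$ through (14). The set of convergent targets is Borel, so by Fubini's theorem it suffices to show that
$$N=\{s\in O:\tau_n(s)\to p(s)\}$$
is null.

*Step 1: $N$ is closed in $O$ and is not all of $O$.* By part (a), Lemma 5.3 and (4),
$$N=\{s\in O:E_n(s)\ge0\text{ for all }n\ge-1\},$$
which is closed in $O$. Let $e$ be a coordinate vector with $Be=e$. At $s=(1-r)\alpha e$, formula (14) gives $p=\alpha e$ and
$$E_{-1}=\tfrac12\|s\|^2+c^2-f(p)=\tfrac12(1-r^2)\alpha^2+\tfrac14\alpha^4 .$$
This is negative for small $\alpha>0$. By continuity, it is also negative at some points of $O$.

*Step 2: convergence on $N$ is locally uniform.* Fix $s^0\in N$ and $\epsilon>0$. We claim that there is $n_0$ such that
$$\|\tau_n(s)-p(s)\|<\epsilon\quad\text{for all }n\ge n_0\text{ and all }s\in N\text{ near }s^0.\tag{15}$$
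Otherwise there are $s^k\in N$ with $s^k\to s^0$, and $n_k\to\infty$, at which the inequality fails.

For fixed $n$ and large $k$, we have $0\le E_{n_k}(s^k)\le E_n(s^k)$, and the right side tends to $E_n(s^0)$. Letting $n\to\infty$ shows that $E_{n_k}(s^k)\to0$. Since $E_{n_k+1}(s^k)\ge0$, inequality (4) gives $\tau_{n_k+2}(s^k)-\tau_{n_k}(s^k)\to0$.

The pairs $(\tau_{n_k}(s^k),\tau_{n_k+1}(s^k))$ are bounded. A subsequence therefore converges to a stationary pair for $s^0$ with value $f(p)$. By Lemma 5.2 and continuity of the $e_i$, this pair is admissible. By Lemma 5.3 it equals $(p,p)$, a contradiction.

*Step 3: $N$ is locally the zero set of an analytic map.* Put $T(u,s)=\phi(p(s)+u)-p(s)$, where $\phi$ belongs to the target $(s,c(s))$. This map is analytic and $T(0,s)=0$. By (3), its derivative in $u$ at $(0,s^0)$ is
$$L=(I+K)^{-1}(rB-K),$$
which is similar to a symmetric matrix. Both
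$$I-L=(I+K)^{-1}(I-rB+2K)\quad\text{and}\quad I+L=(I+K)^{-1}(I+rB)$$
are invertible. So no eigenvalue of $L$ has modulus one.

We use the classical sequence-space construction of the stable manifold. Let $\Pi$ be the spectral projection of $L$ for the eigenvalues of modulus less than one, and let $F$ be its range. Let $c_0$ be the Banach space of sequences in $\mathbb R^d$ that tend to zero, with the supremum norm. The map
$$\Psi(\mathbf u,\xi,s)=\big((u_{n+1}-T(u_n,s))_{n\ge0},\ \Pi u_0-\xi\big)\in c_0\times F$$
is analytic near $(0,0,s^0)$ in $c_0\times F\times O$, because $T$ has a convergent power series and $T(0,s)=0$.

Its derivative in $\mathbf u$ at that point is an isomorphism. Indeed, for $\mathbf b\in c_0$ and $\xi\in F$, the unique solution in $c_0$ of $u_{n+1}-Lu_n=b_n$ with $\Pi u_0=\xi$ is
$$u_n=L^n\xi+\sum_{0\le j<n}L^{n-1-j}\Pi b_j-\sum_{j\ge n}L^{n-1-j}(I-\Pi)b_j,$$
where negative powers are taken on the range of $I-\Pi$.

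The analytic implicit function theorem in Banach spaces (Deimling, 1985, §15) now gives an analytic map $\mathbf u(\xi,s)$ near $(0,s^0)$. Its value is the only zero of $\Psi(\cdot,\xi,s)$ in a fixed small ball of $c_0$.

Apply (15) with $\epsilon$ small enough for these neighborhoods, and put $v(s)=\tau_{n_0}(s)-p(s)$. For $s$ in a small ball around $s^0$, we claim that
$$s\in N\iff v(s)=u_0(\Pi v(s),s).\tag{16}$$
If $s\in N$, then $(\tau_{n_0+n}(s)-p(s))_{n\ge0}$ is a small zero of $\Psi(\cdot,\Pi v(s),s)$, and uniqueness gives the equation. Conversely, the equation identifies this sequence with $\mathbf u(\Pi v(s),s)\in c_0$, so $s\in N$.

*Step 4: conclusion.* Suppose $s^0\in O$ is a limit of interior points of $N$. Then $s^0\in N$ by Step 1. The analytic equation in (16) holds on a nonempty open subset of its ball, and hence on the whole ball. So the interior of $N$ is both open and closed in $O$. Since $O$ is connected and $N\ne O$, that interior is empty.

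Near each of its points, $N$ is therefore the zero set of an analytic map that does not vanish identically. Such a set is null, and countably many of these neighborhoods cover $N$. □

## REFERENCES

ANONYMOUS (n.d.). Manifold fitting and projection via quadratic approximation. Manuscript, National University of Singapore.

BECK, A. and VAISBOURD, Y. (2018). Globally solving the trust region subproblem using simple first-order methods. *SIAM Journal on Optimization* **28** 1951–1967.

CARMON, Y. and DUCHI, J. C. (2020). First-order methods for nonconvex quadratic minimization. *SIAM Review* **62** 395–436.

CIFUENTES, D., AGARWAL, S., PARRILO, P. A. and THOMAS, R. R. (2022). On the local stability of semidefinite relaxations. *Mathematical Programming* **193**. arXiv:1710.04287.

CIFUENTES, D., HARRIS, C. and STURMFELS, B. (2020). The geometry of SDP-exactness in quadratic optimization. *Mathematical Programming* **182**. arXiv:1804.01796.

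DEIMLING, K. (1985). *Nonlinear Functional Analysis.* Springer, Berlin.

FEDERER, H. (1959). Curvature measures. *Transactions of the American Mathematical Society* **93** 418–491.

HARDT, M., MA, T. and RECHT, B. (2018). Gradient descent learns linear dynamical systems. *Journal of Machine Learning Research* **19**(29) 1–44.

MORÉ, J. J. (1993). Generalizations of the trust region problem. *Optimization Methods and Software* **2** 189–209.

ZHAI, Z., CHEN, H. and SUN, Q. (2024). Quadratic matrix factorization with applications to manifold learning. *IEEE Transactions on Pattern Analysis and Machine Intelligence* **46**. arXiv:2301.12965.

ZHAI, Z. and LI, X. (2025). Subspace-constrained quadratic matrix factorization: Algorithm and applications. *Pattern Recognition.* arXiv:2411.04717.

ZHAI, Z. and LI, X. (2026). Robust subspace-constrained quadratic models for low-dimensional structure learning. arXiv:2605.20300.

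ZHU, Z., LI, X., LIU, K. and LI, Q. (2018). Dropping symmetry for fast symmetric nonnegative matrix factorization. In *Advances in Neural Information Processing Systems* **31**.
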